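\documentclass[onecolumn]{autart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eop}{\hspace*{\fill}$\square$}

\begin{document}
\begin{frontmatter}

\title{A square-root-factorial limit for robust approximate symbolic models
of Lipschitz triangular systems with two or more inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yu and Dimarogonas showed that a class of continuous-time nonlinear systems
robustly approximately simulate their lattice abstractions. The precision and
the input margin are proportional to the lattice parameter plus the disturbance
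bound. We determine how far the proportionality factor can be reduced for $m$
chains of $r$ integrators with full-state output, coupled by a known, block
triangular, possibly time-varying nonlinearity with Lipschitz constant one.
First, for every $m\ge2$ we construct a periodic system of this form for which
the factor is at least $c^r\sqrt{r!}$, with $c>0$ an absolute constant. This
holds for every controller, even one that knows the future of the abstract input
and of the disturbance. For $m\ge r+2$, a second example gives
$\sqrt{r!}/(18r^2)$. Second, we show that the factor $\sqrt{r!}\,\ee^{o(r)}$ is
achievable for every system of the class by a feedback law with finite preview
of the abstract input. The proofs combine a Carleman estimate with adjoint
trajectories whose frequency increases along the chains. The optimal factor for
a single input is left open.
\end{abstract}

\end{frontmatter}

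\section{Introduction}

A symbolic model replaces the state space of a control system by a discrete set,
so that logical specifications can be treated algorithmically
\cite{Tabuada09}. A plan made on the model is useful if the original system can
follow it within a prescribed precision. Incremental stability provides such a
guarantee \cite{Pola08}. For unstable systems one can use over-approximations
\cite{Zamani12,Reissig17}, or correct the planned input by feedback
\cite{Tabuada08,Girard09}.

Yu and Dimarogonas \cite{Yu21} follow the last route without discretizing time.
Their abstraction rounds the nominal trajectory to a lattice with parameter
$\eta$, and a control interface keeps the concrete state near the rounded one.
For incrementally quadratic systems that satisfy a matrix inequality, and
disturbances bounded by $\bar w$, they obtain a precision of the form
$K(\eta+\bar w)$. Input constraints are met by keeping the abstract input at a
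distance of the same form from the boundary of the input set. The factor $K$
therefore decides how fine the lattice must be, how much disturbance is
tolerated, and how much input is left for planning. They observe in both of
their simulations that the resulting bound on $\eta$ is conservative. This
raises the question of how small $K$ could be made by any method.

The quantitative limits that we know of concern other settings. The size and
accuracy of finite abstractions of autonomous discrete-time systems are related
through rate-distortion theory in \cite{Delim25}. For linear time-invariant
systems, costs that are exponential in the order or in the controllability index
are known for transients \cite{Polyak16} and for learning \cite{Tsiamis22}. For
triangular Lipschitz systems with chains of length $r$, high-gain scaling
\cite{Tsinias91} solves the matrix inequality of \cite{Yu21} and gives
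$K\le\exp(O(r^2))$, while the linear time-invariant members of this class admit
$K\le\exp(O(r))$; see Section 4. To our knowledge, the best factor for the
simulation relation has not been determined.

We consider $m$ chains of $r\ge3$ integrators, coupled by a known block
triangular nonlinearity with Lipschitz constant one. The output is the full
state, and the nonlinearity may depend on time, as in \cite{Yu21}. We prove the
following.
\begin{itemize}
\item[i)] For every $m\ge2$, one system of this class forces
$K\ge c^r\sqrt{r!}$, where $c>0$ is an absolute constant (Theorems
\ref{thm:obs} and \ref{thm:two}). The bound applies to the precision even if
inputs are unbounded, and to the input margin even if any finite precision is
accepted. The controller may know all signals in advance. For $m\ge3$ and
sufficiently small precision, the bound on the precision also holds for a
time-invariant nonlinear system, if zero is an allowed abstract input (Theorem
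\ref{thm:ti}).
\item[ii)] Every system of the class admits
$K\le\sqrt{r!}\exp(O(r^{2/3}\log^{1/3}r))$, uniformly in $m$ (Theorem
\ref{thm:upper}). The feedback law previews the abstract input over a finite
horizon. The simulation relation of \cite{Yu21} permits this, although the
interface used there needs no preview.
\item[iii)] For $m\ge r+2$, one system of the class forces
$K\ge\sqrt{r!}/(18r^2)$ (Theorem \ref{thm:many}). In this range ii) is optimal
up to a factor $\ee^{o(r)}$.
\end{itemize}

The methods come from quantitative unique continuation. Meshkov \cite{Meshkov92}
constructed complex solutions of a planar Schr\"odinger equation with bounded
potential that decay superexponentially, by passing repeatedly from one Fourier
mode to a higher one. Duyckaerts, Zhang and Zuazua \cite{Duyckaerts08} used that
example to prove the optimality of observability estimates for systems of
partial differential equations. We borrow both ideas. Carleman estimates with
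weights of factorial type appear for lattice Schr\"odinger evolutions in
\cite{Fernandez17}, and the passage from such estimates to controls by duality
and a fixed point is standard \cite{Fursikov96}. What is new here is the law
$\sqrt{r!}$ and the finite-dimensional examples that attain it.

Section 2 fixes the systems and the simulation relation. Section 3 gives a
necessary condition for the relation and then the construction behind ii).
Section 4 places our systems within the class of \cite{Yu21}. Section 5 contains
the examples behind i) and iii), and Section 6 concludes.

\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm,
$\|\cdot\|_\infty$ and $\|\cdot\|_2$ for the supremum and $L^2$ norms of a
signal, and $\BB$ for the closed unit ball of $\RR^m$. The imaginary unit is
$\ii$, and $Z^T$ is the transpose of $Z$ without conjugation. Signals are
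measurable and locally bounded.

Throughout, $m\ge1$, $r\ge3$ and $n=mr$. A vector $x\in\RR^n$ is split into
blocks $x_1,\dots,x_r\in\RR^m$. The matrices $A$ and $B$ are defined by
\[
Ax=(x_2,\dots,x_r,0),\qquad Bu=(0,\dots,0,u).
\]
Constants hidden in $O(\cdot)$ are absolute; in particular they do not depend on
$m$, $r$ or time.

\subsection{System properties}

\begin{definition}
A continuous map $p(t,x)$ with values in $\RR^n$ is \emph{triangular
nonexpansive} if $\|p(t,x)-p(t,x')\|\le\|x-x'\|$ for all $t,x,x'$, and each
block $p_j$ depends only on $t,x_1,\dots,x_j$. The class $\TT(m,r)$ consists of
the systems
\begin{equation}\label{cs}
\Sigma:\quad\dot x=Ax+Bu+p(t,x)+w,\qquad y=x,
\end{equation}
with such a map $p$.
\end{definition}

The input satisfies $u(t)\in U\subseteq\RR^m$, and the disturbance satisfies
$\|w\|_\infty\le\bar w$, where $\bar w\ge0$. For $\eta>0$, let $Q_\eta$ round to
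a nearest point of the lattice $[\RR^n]_\eta=(2\eta/\sqrt n)\mathbb Z^n$, so
that $\|x-Q_\eta(x)\|\le\eta$. The abstract system of \cite{Yu21} is
\begin{equation}\label{as}
\Sigma':\quad\xi=Q_\eta(\hat\xi),\qquad
\dot{\hat\xi}=A\hat\xi+Bv+p(t,\hat\xi),\qquad
\hat\xi(0)=\xi_0\in[\RR^n]_\eta .
\end{equation}
Its output is $\xi$, and its input $v$ takes values in a nonempty set
$U'\subseteq\RR^m$.

\begin{definition}\label{def:sim}
Let $\varepsilon>0$, and consider the requirement
\begin{equation}\label{req}
u(t)\in U\quad\text{and}\quad\|x(t)-\xi(t)\|\le\varepsilon
\qquad\text{for all }t\ge0 .
\end{equation}
\begin{itemize}
\item[i)] $\Sigma$ \emph{robustly approximately simulates} $\Sigma'$ with
precision $\varepsilon$ if, for every $\xi_0$ and $v$, some causal state
feedback law achieves (\ref{req}) whenever $\|x(0)-\xi_0\|\le\eta$ and
$\|w\|_\infty\le\bar w$.
\item[ii)] $\Sigma$ \emph{weakly simulates} $\Sigma'$ with precision
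$\varepsilon$ if, for every $\xi_0$ and $v$ and every such $x(0)$ and $w$, some
input signal $u$ achieves (\ref{req}).
\end{itemize}
\end{definition}

\begin{remark}
Item i) is Definition 3.4 of \cite{Yu21}, with the input understood as generated
by feedback, as it is in the proofs there. The law is chosen after $v$ and may
depend on it. Item ii) also lets the input depend on the future of $w$, so i)
implies ii). Our sufficient conditions give i), and our necessary conditions
assume only ii).
\end{remark}

\begin{definition}
A number $K>0$ is \emph{achievable} for $\Sigma$ if, for all $\eta>0$,
$\bar w\ge0$ and all sets with $U'+K(\eta+\bar w)\BB\subseteq U$, the system
$\Sigma$ robustly approximately simulates $\Sigma'$ with precision
$K(\eta+\bar w)$. The infimum of the numbers that are achievable for all
$\Sigma\in\TT(m,r)$ is denoted by $K^*(m,r)$.
\end{definition}

\begin{lemma}\label{lem:weights}
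Let $p$ be triangular nonexpansive, and let
$D=\operatorname{diag}(d_1I_m,\dots,d_rI_m)$ with $d_1\ge\dots\ge d_r>0$. Then
$\|D(p(t,x)-p(t,x'))\|\le\|D(x-x')\|$.
\end{lemma}

\textbf{Proof:} Replacing the last $r-k$ blocks of $x'$ by those of $x$ does not
change $p_1(t,x'),\dots,p_k(t,x')$. Hence
$\sum_{j\le k}\|p_j(t,x)-p_j(t,x')\|^2\le\sum_{j\le k}\|x_j-x'_j\|^2$. Multiply
by $d_k^2-d_{k+1}^2$, where $d_{r+1}=0$, and sum over $k$. \eop

\section{Main results}

\subsection{Adjoint obstructions}

The lower bounds come from linear functionals of the tracking error on which the
input has very little effect.

\begin{definition}\label{def:obs}
Let $N(t)$ be a continuous, block lower triangular matrix with $\|N(t)\|\le1$.
Let $\psi$ solve
\begin{equation}\label{adj}
\dot\psi=-(A+N(t))^T\psi,\qquad \psi(t)\to0\ \text{ as }t\to\infty,
\end{equation}
and put $\bar\psi=(\psi_1,\dots,\psi_{r-1},0)$. The pair $(N,\psi)$ is an
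\emph{adjoint obstruction of strength} $\Gamma>0$ if there are $a_1,a_2>0$ and
$\theta\in(0,1]$ such that $\Gamma\le a_1\theta/(2a_2)$ and, for all $t\ge0$,
\[
\|\bar\psi(t)\|\ge a_1\ee^{-\theta t},\qquad
\|\psi_{r-1}(t)\|+2\|\psi_r(t)\|\le a_2\ee^{-\theta t}.
\]
\end{definition}

\begin{theorem}\label{thm:obs}
Let $(N,\psi)$ be an adjoint obstruction of strength $\Gamma$, and let
$\Sigma\in\TT(m,r)$ be given by $p(t,x)=N(t)x$. Suppose that $\Sigma$ weakly
simulates $\Sigma'$ with some precision $\varepsilon$. Then:
\begin{itemize}
\item[i)] $\varepsilon\ge\Gamma(\eta+\bar w)$, for any sets $U$ and $U'$;
\item[ii)] if $U'$ is compact and $U\subseteq U'+\delta\BB$ with $\delta\ge0$,
then $\delta\ge\Gamma(\eta+\bar w)$.
\end{itemize}
In particular, $K^*(m,r)\ge\Gamma$.
\end{theorem}

\textbf{Proof:} Take $\xi_0=0$, any $v$, and
\[
x(0)=\eta\,\frac{\bar\psi(0)}{\|\bar\psi(0)\|},\qquad
w(t)=\bar w\,\frac{\bar\psi(t)}{\|\bar\psi(t)\|}.
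\]
Let $u$ achieve (\ref{req}). At $t=0$ this gives $\eta\le\varepsilon$. The error
$e=x-\hat\xi$ thus satisfies $\|e\|_\infty\le\varepsilon+\eta\le2\varepsilon$
and $\dot e=(A+N)e+B(u-v)+w$. By (\ref{adj}),
\begin{equation}\label{pair}
\frac{d}{dt}\psi^Te=\psi_r^T(u-v)+\bar w\|\bar\psi\| .
\end{equation}
The last blocks obey $\dot e_r=(Ne)_r+u-v$ and
$\dot\psi_r=-\psi_{r-1}-N_{rr}^T\psi_r$. Subtracting the derivative of
$\psi_r^Te_r$ from (\ref{pair}) removes the input:
\begin{equation}\label{pair2}
\frac{d}{dt}\bar\psi^Te=\bar w\|\bar\psi\|-\dot\psi_r^Te_r-\psi_r^T(Ne)_r
\ge\big(a_1\bar w-a_2\|e\|_\infty\big)\ee^{-\theta t}.
\end{equation}
The function $\bar\psi^Te$ is at least $a_1\eta$ at $t=0$ and tends to zero.
Integration gives $a_1\eta+a_1\bar w/\theta\le2\varepsilon a_2/\theta$. Since
$\theta\le1$, item i) follows.

For ii), choose $v$ as a measurable selection of the minimizers of
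$\psi_r(t)^Tv$ over $U'$. Every $u\in U$ then satisfies
$\psi_r^T(u-v)\ge-\delta\|\psi_r\|$. Integrating (\ref{pair}) gives
$a_1\eta+a_1\bar w/\theta\le\delta a_2/\theta$, which implies ii). \eop

\begin{remark}
The bound on the disturbance does not depend on the lattice. If
$x(0)=\hat\xi(0)$, then (\ref{pair2}) still gives
$\|x-\hat\xi\|_\infty\ge2\Gamma\bar w$ for the above $w$ and every $u$. No other
quantization of the nominal trajectory can remove this term.
\end{remark}

\subsection{Construction of symbolic models}

Let $\HH_\ell=L^2([-T,T];\RR^{m\ell})$ for a given $T>0$. The next lemma solves
a weighted integrator chain with gain less than one, whatever its length. Its
proof uses the commutation relation of the creation and annihilation operators
\cite{Bargmann61}, which is where $\sqrt{r!}$ comes from.

\begin{lemma}\label{lem:carleman}
Let $\beta\in(0,1]$ and $\kappa=\sqrt{1+5\beta}$. There is a linear map
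$G:\HH_\ell\to\HH_{\ell+1}$ of norm at most $1/(1+\beta)$ such that, for $z=Gf$,
the blocks $z_1,\dots,z_\ell$ are absolutely continuous and
\begin{equation}\label{chain}
\dot z_j=\beta tz_j+\kappa\sqrt j\,z_{j+1}+f_j,\qquad j=1,\dots,\ell .
\end{equation}
\end{lemma}

\textbf{Proof:} Let $\phi\in\HH_\ell$ be smooth with compact support in
$(-T,T)$, and put $\phi_0=\phi_{\ell+1}=0$. Define
\begin{align*}
(X\phi)_j&=\dot\phi_j+\beta t\phi_j+\kappa\sqrt{j-1}\,\phi_{j-1},
&&1\le j\le\ell+1,\\
(X'\phi)_j&=-\dot\phi_j+\beta t\phi_j+\kappa\sqrt{j}\,\phi_{j+1},
&&1\le j\le\ell .
\end{align*}
Expand $\|X\phi\|_2^2-\|X'\phi\|_2^2$ in powers of $\kappa$. The constant term
is $4\beta\int t\,\dot\phi^T\phi\,dt=-2\beta\|\phi\|_2^2$. The linear term is
$2\kappa\sum_j\sqrt j\int\frac{d}{dt}(\phi_j^T\phi_{j+1})\,dt=0$. The quadratic
term is $\kappa^2\sum_j(j-(j-1))\|\phi_j\|_2^2=\kappa^2\|\phi\|_2^2$. Hence
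\begin{equation}\label{carl}
\|X\phi\|_2^2\ge(1+3\beta)\|\phi\|_2^2\ge(1+\beta)^2\|\phi\|_2^2 .
\end{equation}
The functional $X\phi\mapsto-\langle f,\phi\rangle$ is therefore well defined
and has norm at most $\|f\|_2/(1+\beta)$. Let $z=Gf$ be its Riesz representative
in the closure of the range of $X$. It depends linearly on $f$, and the identity
$\langle z,X\phi\rangle=-\langle f,\phi\rangle$ is the weak form of
(\ref{chain}). \eop

From now on, put $\tau_r=r^{2/3}(\log r)^{1/3}$. Since $r\ge3$, we have
$1\le\log r\le\tau_r\le r\log r$.

\begin{lemma}\label{lem:period}
There is an absolute constant $c_*\ge1$ with the following property. Let
$T=c_*\tau_r$, and let $\Delta$ be triangular nonexpansive on
$[-T,T]\times\RR^n$ with $\Delta(t,0)=0$. For every $e_0\in\RR^n$ there is a
continuous input $\mu$ such that the solution of
\begin{equation}\label{err}
\dot e=Ae+B\mu+\Delta(t,e)
\end{equation}
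with $e(-T)=e_0$ satisfies $\|e(T)\|\le\|e_0\|/2$ and
$\|e\|_\infty+\|\mu\|_\infty\le\ee^{O(\tau_r)}\sqrt{r!}\,\|e_0\|$.
\end{lemma}

\textbf{Proof:} Let $\beta=\tau_r/r\le1$ and $\kappa=\sqrt{1+5\beta}$. The
constants in the first three steps do not depend on $c_*$, which is chosen in
the fourth.

\emph{Step 1: a trajectory with a defect.} Let $e^\circ$ solve (\ref{err}) with
$\mu=0$ and $e^\circ(-T)=e_0$. The right-hand side of (\ref{err}) is
$2$-Lipschitz in $e$, so $\|e^\circ(t)\|\le\ee^{2(t+T)}\|e_0\|$. Let $\bar e$
equal $e^\circ$ on $[-T,0]$, $(1-t)e^\circ$ on $[0,1]$, and zero on $[1,T]$. The
defect
\[
f=A\bar e+\Delta(t,\bar e)-\dot{\bar e}
\]
vanishes outside $[0,1]$. On $[0,1]$ it equals
$e^\circ+\Delta(t,\bar e)-(1-t)\Delta(t,e^\circ)$, so
$\|f\|_\infty\le3\ee^{2T+2}\|e_0\|$.

\emph{Step 2: removing the defect.} Put $d_j=\kappa^{1-j}/\sqrt{(j-1)!}$, so
that $d_j/d_{j+1}=\kappa\sqrt j\ge1$, and let
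$D=\operatorname{diag}(d_1I_m,\dots,d_rI_m)$. For $z\in\HH_{r+2}$ define
\begin{gather*}
\zeta=\ee^{-\beta t^2/2}D^{-1}(z_1,\dots,z_r),\qquad
\mu=\ee^{-\beta t^2/2}z_{r+1}/d_{r+1},\\
F(z)=\Big(\ee^{\beta t^2/2}D\big[\Delta(t,\bar e+\zeta)-\Delta(t,\bar e)+f\big],
\;0\Big)\in\HH_{r+1}.
\end{gather*}
By Lemma \ref{lem:weights}, $F$ is $1$-Lipschitz. Take $G$ from Lemma
\ref{lem:carleman} with $\ell=r+1$. Then $G\circ F$ is a contraction, and its
fixed point $z$ satisfies
\[
\|z\|_2\le\|F(0)\|_2/\beta,\qquad \|F(z)\|_2\le2\|F(0)\|_2/\beta,\qquad
\|F(0)\|_2\le3\ee^{2T+3}\|e_0\| .
\]
The first $r$ equations of (\ref{chain}) become
$\dot\zeta=A\zeta+B\mu+\Delta(t,\bar e+\zeta)-\Delta(t,\bar e)+f$. Hence
$\bar e+\zeta$ solves (\ref{err}) with input $\mu$.

\emph{Step 3: pointwise bounds.} For $j\le r+1$, equation (\ref{chain}) gives
\[
\|z_j\|_\infty\le\|z_j\|_2+\|\dot z_j\|_2
\le(1+T+\kappa\sqrt{r+1})\|z\|_2+\|F(z)\|_2 .
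\]
Each of $r$, $T$, $1/\beta$ and $\kappa^r$ is at most $\ee^{5T/2}$. So $\mu$ is
continuous and, for an absolute constant $c_1>0$,
\begin{equation}\label{gauss}
\|\zeta(t)\|+\|\mu(t)\|\le\ee^{c_1T-\beta t^2/2}\sqrt{r!}\,\|e_0\| .
\end{equation}

\emph{Step 4: the endpoints.} Let $e$ solve (\ref{err}) with this $\mu$ and
$e(-T)=e_0$. Gr\"onwall's inequality gives
$\|e-\bar e-\zeta\|_\infty\le\ee^{4T}\|\zeta(-T)\|$. With (\ref{gauss}), this
proves $\|e\|_\infty+\|\mu\|_\infty\le\ee^{O(T)}\sqrt{r!}\,\|e_0\|$. Since
$\bar e(T)=0$, it also gives
\[
\|e(T)\|\le2\ee^{(c_1+4)T-\beta T^2/2}\sqrt{r!}\,\|e_0\| .
\]
Here $\beta T^2=c_*^2\,r\log r$ and $T\le c_*r\log r$. For $c_*=2c_1+10$ the
exponential is at most $r^{-r}$. As $4\sqrt{r!}\le r^r$, we obtain
$\|e(T)\|\le\|e_0\|/2$. \eop

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that $\ee^{C\tau_r}\sqrt{r!}$ is
achievable for every $\Sigma\in\TT(m,r)$, for all $m\ge1$ and $r\ge3$.
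\end{theorem}

\textbf{Proof:} Fix $\xi_0$ and $v$, and hence $\hat\xi$. The map
$\Delta(t,e)=p(t,\hat\xi(t)+e)-p(t,\hat\xi(t))$ is triangular nonexpansive and
vanishes at $e=0$. The error $e=x-\hat\xi$ obeys (\ref{err}) with $\mu=u-v$ and
the additional term $w$.

Let $t_k=2kT$, with $T$ as in Lemma \ref{lem:period}. At time $t_k$ the feedback
law measures $e(t_k)$. On $[t_k,t_{k+1})$ it applies $u=v+\mu$, where $\mu$ is
given by that lemma, shifted in time, with $e_0=e(t_k)$. Over one such interval
the disturbance changes the solution by at most $\ee^{4T}\bar w$. Thus
\[
\|e(t_{k+1})\|\le\tfrac12\|e(t_k)\|+\ee^{4T}\bar w,
\]
and $\|e(t_k)\|\le\eta+2\ee^{4T}\bar w$ for all $k$. By Lemma \ref{lem:period}
and $\|x-\xi\|\le\|e\|+\eta$, both $\|x-\xi\|_\infty$ and $\|u-v\|_\infty$ are
at most $\ee^{C\tau_r}\sqrt{r!}\,(\eta+\bar w)$ for an absolute $C$. The first
bound is the required precision, and the second gives $u(t)\in U$. \eop

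\begin{remark}
This law has memory and uses $v$ up to $2T$ time units ahead. It is therefore
not a control interface in the sense of \cite{Yu21}, and we make no claim that
such interfaces attain the same factor. If $p$ is linear in $x$, then $\Delta$
does not depend on $\hat\xi$, and no preview of $v$ is needed. The precision
holds at all times, not only at the instants $t_k$.
\end{remark}

\section{Incrementally quadratic nonlinear systems}

We now check that lower bounds for $\TT(m,r)$ limit the results of \cite{Yu21}.
In the notation of that paper, (\ref{cs}) has $E=C=C_q=I$ and $D_q=0$. A
symmetric matrix $M$ is an \emph{incremental multiplier matrix} for $p$ if its
quadratic form is nonnegative on all vectors $(x-x',\,p(t,x)-p(t,x'))$
\cite{Acikmese11}. Assumption 4.1 of \cite{Yu21} asks for such an $M$, a matrix
$P\succ0$, a gain $L$ and $\alpha>0$ with
\begin{equation}\label{lmi}
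\begin{bmatrix}P(A+BL)+(A+BL)^TP+2\alpha P&\;P\\P&\;0\end{bmatrix}+M\preceq0 .
\end{equation}
Under this assumption, Theorem 4.1 of \cite{Yu21} establishes the simulation
relation through the interface
\begin{equation}\label{intf}
u=v+L(x-\xi).
\end{equation}
Both parts of the next lemma are standard; the first is high-gain scaling
\cite{Tsinias91}.

\begin{lemma}\label{lem:iq}
\begin{itemize}
\item[i)] Inequality (\ref{lmi}) is feasible for every system in $\TT(m,r)$.
\item[ii)] If moreover $p(t,x)=Nx$ with $N$ constant, then a factor
$\ee^{O(r)}$ is achievable by an interface (\ref{intf}).
\end{itemize}
\end{lemma}

\textbf{Proof:} i) Choose $L_0$ and $P_0\succ0$ with
$P_0(A+BL_0)+(A+BL_0)^TP_0=-I$. Put $g=(1+\|P_0\|)^2$ and
$D=\operatorname{diag}(I_m,g^{-1}I_m,\dots,g^{1-r}I_m)$. By Lemma
\ref{lem:weights}, $M=\operatorname{diag}(D^2,-D^2)$ is an incremental
multiplier matrix. Take $P=DP_0D$, $L=g^rL_0D$ and $\alpha=1$. Then
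$D(A+BL)D^{-1}=g(A+BL_0)$. Congruence with $\operatorname{diag}(D^{-1},D^{-1})$
and a Schur complement reduce (\ref{lmi}) to $(I+P_0)^2\preceq gI$, which holds.

ii) Let $S_Nx$ list the derivatives of orders $0,\dots,r-1$ of $x_1$ along
$\dot x=(A+N)x$. Then $S_N$ is block lower triangular with identity diagonal,
and $\|S_N\|\le2^r$. Recovering the blocks successively from
$x_{j+1}=\dot x_j-(Nx)_j$ gives $\|S_N^{-1}\|\le3^r$. Also $S_NB=B$, and
$S_N(A+N)S_N^{-1}$ differs from $A$ only in its last block row. The same is true
with $-I$ in place of $N$. Hence some $L$ with $\|L\|\le\ee^{O(r)}$ makes
$A+N+BL$ similar to $A-I$ through $S_{-I}^{-1}S_N$. Finally,
$\|\ee^{(A-I)t}\|\le\ee^{-t}\sum_{k<r}t^k/k!\le2^r\ee^{-t/2}$. The claim follows
by variation of constants in $\dot e=(A+N+BL)e+BL(\hat\xi-\xi)+w$. \eop

\begin{remark}
If $L_0$ is the gain from ii) with $N=0$, then $L_0$, $P_0$ and $P_0^{-1}$ have
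norms at most $\ee^{O(r)}$. The solution from i) then yields a factor of at most
$\exp(O(r^2))$ in the estimates of \cite{Yu21}. Item ii) shows that a
superexponential lower bound must use time variation or nonlinearity.
\end{remark}

\section{Examples}

With $\psi_0=0$, equation (\ref{adj}) reads
\begin{equation}\label{res}
\varrho_j:=\dot\psi_j+\psi_{j-1}=-(N^T\psi)_j,\qquad j=1,\dots,r .
\end{equation}
In both examples we choose $\psi$ first and then solve (\ref{res}) for $N$. The
block $\psi_j$ oscillates at a frequency of order $\sqrt j$, so it can be
smaller than $\psi_{j-1}$ by that factor.

\subsection{Example 1: many inputs}

\begin{theorem}\label{thm:many}
If $r\ge3$ and $m\ge r+2$, there is an adjoint obstruction of strength
$\sqrt{r!}/(18r^2)$ with $N$ smooth and block diagonal.
\end{theorem}

\textbf{Proof:} Let $\nu=\lceil(r+1)/2\rceil$, so that
$\mathbb C^\nu\cong\RR^{2\nu}$ is a subspace of $\RR^m$. Gauss--Laguerre
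quadrature provides $\omega_k>0$ and $\pi_k>0$, for $k=1,\dots,\nu$, such that
\[
\sum_k\pi_k\omega_k^{2l}=\int_0^\infty s^l\ee^{-s}ds=l!,\qquad 0\le l\le r .
\]
Put $q_{-1}=0$ and
\[
q_l(t)=\Big(\sqrt{\pi_k}\,\frac{(\ii\omega_k)^l}{l!}\,
\ee^{\ii\omega_kt}\Big)_{k=1}^{\nu},\qquad 0\le l\le r-1 .
\]
Then $\|q_l\|^2=1/l!$ and $\|\dot q_0\|=1$. For $l\ge1$,
\[
\|\dot q_l+q_{l-1}\|^2
=\frac1{(l!)^2}\sum_k\pi_k\omega_k^{2l-2}(l-\omega_k^2)^2
=\frac{l^2(l-1)!-2l\cdot l!+(l+1)!}{(l!)^2}=\frac1{l!}.
\]
Thus $\|\dot q_l+q_{l-1}\|=\|q_l\|$ for all $l$ and all $t$.

Let $\theta=1/r$, $\lambda=1-\theta$ and
$\psi_j(t)=\ee^{-\theta t}\lambda^{1-j}q_{j-1}(\lambda t)$, regarded as a real
vector. Then $\|\varrho_j\|\le(\theta+\lambda)\|\psi_j\|=\|\psi_j\|$. The block
diagonal matrix with $N_{jj}=-\psi_j\varrho_j^T/\|\psi_j\|^2$ has norm at most
one and satisfies (\ref{res}). We have
$\|\bar\psi\|\ge\|\psi_1\|=\ee^{-\theta t}$. Since $\lambda^{1-j}<3$,
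\[
\|\psi_{r-1}\|+2\|\psi_r\|\le\frac{9\,\ee^{-\theta t}}{\sqrt{(r-2)!}}
\le\frac{9r}{\sqrt{r!}}\,\ee^{-\theta t}.
\]
Definition \ref{def:obs} holds with $a_1=1$ and $a_2=9r/\sqrt{r!}$. \eop

\subsection{Example 2: two inputs}

Example 1 gives each frequency its own plane, which keeps $\psi_j$ away from
zero. With two inputs there is only one plane. The block $\psi_j$ may then pass
near zero, and the residual $\varrho_j$ must be small whenever it does. We
arrange this by a cubic correction.

\begin{lemma}\label{lem:waves}
There are absolute constants $j_0\ge2$ and $C_0$, and $2\pi$-periodic
trigonometric polynomials $g_j:\RR\to\RR^2$, such that for all $j\ge j_0$ and
all $t$,
\begin{gather}
\|g_j\|\le2,\qquad\|g_j\|+\|g_{j+1}\|\ge\tfrac12,\label{g1}\\
\|\dot g_j+\sqrt j\,g_{j-1}\|\le C_0\big(\|g_j\|+j^{-1/2}\big).\label{g2}
\end{gather}
\end{lemma}

\textbf{Proof:} Fix a smooth real function $\chi$ that vanishes outside $(-1,1)$
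and satisfies $\sum_{k\in\mathbb Z}\chi(s-k)^2=1$. Put
$\chi_1(s)=\chi'(s)/2-s\chi(s)$. Let $b_k=(1,0)$ for even $k$ and $b_k=(0,1)$
for odd $k$. For a function $f$ that vanishes outside $(-1,1)$, and $j\ge1$,
define
\[
Z_j[f](t)=\ii^{\,j}\sum_{k\in\mathbb Z}f(\sqrt j-k)\,\ee^{\ii kt}\,b_k
\in\mathbb C^2 .
\]
At most two consecutive values of $k$ contribute. Let $f$ be $\chi$ or $\chi_1$,
and write $sf$ for $s\mapsto sf(s)$. Differentiation and Taylor's formula give,
for $j\ge2$,
\begin{align}
\dot Z_j[f]&=\ii\sqrt j\,Z_j[f]-\ii Z_j[sf],\label{z1}\\
Z_{j-1}[f]&=-\ii Z_j[f]+\frac{\ii}{2\sqrt j}Z_j[f']+O(j^{-1}).\label{z2}
\end{align}
Write $Z_j=Z_j[\chi]$ and $R_j=Z_j[\chi_1]$. Then $\|Z_j\|=1$ and $R_j=O(1)$,
and (\ref{z1})--(\ref{z2}) yield
\begin{equation}\label{z3}
\dot Z_j+\sqrt j\,Z_{j-1}=\ii R_j+O(j^{-1/2}).
\end{equation}

Let $H_j=(Z_j^TZ_j)R_j$. Applying (\ref{z1})--(\ref{z2}) to its three factors
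gives
\[
\dot H_j=3\ii\sqrt j\,H_j+O(1),\qquad H_{j-1}=\ii H_j+O(j^{-1/2}).
\]
With (\ref{z3}), the corrected function $Y_j=Z_j+H_j/(4\sqrt j)$ therefore
satisfies
\begin{equation}\label{z4}
\dot Y_j+\sqrt j\,Y_{j-1}=\ii(1+Z_j^TZ_j)R_j+O(j^{-1/2}).
\end{equation}
Set $g_j=\operatorname{Re}Y_j=\operatorname{Re}Z_j+O(j^{-1/2})$. Since
$Z_j^T\overline{Z_j}=1$,
\[
|1+Z_j^TZ_j|=2\,|Z_j^T\operatorname{Re}Z_j|\le2\|g_j\|+O(j^{-1/2}).
\]
Taking real parts in (\ref{z4}) proves (\ref{g2}). By (\ref{z2}),
$g_{j+1}=-\operatorname{Im}Z_j+O(j^{-1/2})$. As $\|Z_j\|=1$, both parts of
(\ref{g1}) hold for all sufficiently large $j$. \eop

\begin{theorem}\label{thm:two}
There is an absolute constant $c>0$ such that, for all $m\ge2$ and $r\ge3$, an
adjoint obstruction of strength $c^r\sqrt{r!}$ exists. Its matrix $N$ is smooth,
periodic and block bidiagonal, and $\|N(t)\|\le1/2$.
\end{theorem}

\textbf{Proof:} It suffices to treat $m=2$, since $N$ and $\psi$ can be padded
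with zeros. Let $\rho_l=\sqrt{j_0!/(j_0+l-1)!}$, so that
$\rho_l\le1/\sqrt{l!}$. Put $q_0=q_{r+1}=0$ and
\[
q_l=\rho_l\,g_{j_0+l-1}\quad(1\le l<r),\qquad
q_r=\rho_r\big(g_{j_0+r-1}+(3,0)\big).
\]
By (\ref{g1}),
\begin{equation}\label{q1}
\|q_l\|\le5\rho_l,\qquad\|q_r\|\ge\rho_r,\qquad
\|q_l\|+\|q_{l+1}\|\ge\rho_{l+1}/2\quad(1\le l<r).
\end{equation}
We claim that, for an absolute constant $C_1$,
\begin{equation}\label{q2}
\|\dot q_l+q_{l-1}\|\le C_1\big(\|q_l\|^2+\|q_{l+1}\|^2\big)^{1/2},
\qquad 1\le l\le r .
\end{equation}
For $l=1$ this follows from (\ref{q1}), because $\|\dot g_{j_0}\|_\infty$ and
$\rho_2$ are absolute constants. For $l\ge2$, put $j=j_0+l-1$. Then
$\rho_{l-1}=\sqrt j\,\rho_l$, so
$\dot q_l+q_{l-1}=\rho_l(\dot g_j+\sqrt j\,g_{j-1})$. If $l<r$, (\ref{g2})
bounds its norm by $C_0(\|q_l\|+2\rho_{l+1})$. If $l=r$, the bound is
$3C_0\rho_r$. In both cases (\ref{q1}) gives (\ref{q2}).

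Let $\theta=1/(4+4C_1)$, and define
\[
\psi_l(t)=\ee^{-\theta t}\theta^{1-l}q_l(\theta t),\qquad
h_l=\big(\|\psi_l\|^2+\|\psi_{l+1}\|^2\big)^{1/2}.
\]
By (\ref{q1}), $h_l>0$ for $1\le l\le r$. The residual is
$\varrho_l=-\theta\psi_l+\ee^{-\theta t}\theta^{2-l}(\dot q_l+q_{l-1})(\theta t)$.
From (\ref{q2}) and $\theta\le1$ we get
$\|\varrho_l\|\le\theta(1+C_1)h_l=h_l/4$. Let the only nonzero blocks of $N$ be
\[
N_{ll}=-\frac{\psi_l\varrho_l^T}{h_l^2}\quad(l\le r),\qquad
N_{l+1,l}=-\frac{\psi_{l+1}\varrho_l^T}{h_l^2}\quad(l<r).
\]
Then (\ref{res}) holds. Each block has norm at most $1/4$, so $\|N\|\le1/2$. The
factors $\ee^{-\theta t}$ cancel, so $N$ is smooth and has period $2\pi/\theta$.

Since $r\ge3$, the vector $\bar\psi$ contains $\psi_1$ and $\psi_2$. By
(\ref{q1}), Definition \ref{def:obs} holds with $a_1=\rho_2/4$ and
$a_2=15\,\theta^{1-r}/\sqrt{(r-1)!}$. Finally,
$a_1\theta/(2a_2)=\rho_2\theta^r\sqrt{(r-1)!}/120\ge c^r\sqrt{r!}$ for an
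absolute $c>0$. \eop

\begin{remark}
For $m=2$, the lattice $[\RR^n]_\eta$ has $(\sqrt n/(2\eta))^n$ points per unit
volume, with $n=2r$. By Theorems \ref{thm:obs} and \ref{thm:two}, the
abstraction (\ref{as}) of this system needs at least
$\varepsilon^{-n}n^{(1/4-o(1))n^2}$ states per unit volume to reach precision
$\varepsilon$. This count concerns the cubic lattice only.
\end{remark}

A third chain can act as a clock, which removes the explicit dependence on time.

\begin{theorem}\label{thm:ti}
Let $m\ge3$ and $r\ge3$. There are $\varepsilon_0>0$, depending on $r$, and a
time-invariant system $\Sigma\in\TT(m,r)$ with the following property. If
$0\in U'$ and $\Sigma$ weakly simulates $\Sigma'$ with precision
$\varepsilon\le\varepsilon_0$, then
$\varepsilon\ge\frac12c^r\sqrt{r!}\,(\eta+\bar w)$.
\end{theorem}

\textbf{Proof:} Take $(N,\psi)$ from Theorem \ref{thm:two} with two inputs, and
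let $\Lambda\ge1$ be a Lipschitz constant of $N$ on $\RR$. Let $x'\in\RR^{2r}$
collect the first two chains, and let $s_1,\dots,s_r$ be the states of the
third. Let $\operatorname{sat}$ clip each coordinate to $[-\sigma,\sigma]$,
where $\sigma=1/(2\Lambda\sqrt{2r})$. Define $p$ to be
$N(s_1)\operatorname{sat}(x')$ on the first two chains and zero on the others.
It is $\frac12$-Lipschitz in each of $x'$ and $s_1$, and $s_1$ belongs to the
first block. Hence $p$ is triangular nonexpansive.

Take $v=0$. Let $\xi_0$ vanish except for its coordinate $s_2$, which is a
lattice value within $\eta$ of $1$. Choose $x(0)-\xi_0$ and $w$ on the first two
chains as in the proof of Theorem \ref{thm:obs}, and zero elsewhere. As before,
$\eta\le\varepsilon$ and $\|x-\hat\xi\|_\infty\le2\varepsilon$. The first two
chains of $\hat\xi$ stay at zero, so $\|x'\|_\infty\le2\varepsilon$. Moreover
$|s_1(t)-t|\le\varepsilon(2+t)$.

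If $2\varepsilon\le\sigma$, the clipping is inactive. Then $x'$ solves the error
equation of the two-input system with an extra term of norm at most
$2\Lambda\varepsilon^2(2+t)$. Integrating (\ref{pair2}) with this term gives
\[
a_1(\eta+\bar w)\le\frac{2a_2}{\theta}\,\varepsilon
+2\Lambda\varepsilon^2\int_0^\infty(2+t)\|\bar\psi(t)\|\,dt .
\]
The integral is finite. For small $\varepsilon$, the second term is at most the
first, and the claim follows. \eop

\section{Conclusion}

We have determined the growth of the best factor in the robust approximate
simulation of block triangular systems with Lipschitz constant one, full-state
output and at least two inputs. For $r\ge3$, Theorems \ref{thm:obs},
\ref{thm:upper}, \ref{thm:many} and \ref{thm:two} give
\begin{align*}
c^r\sqrt{r!}&\le K^*(m,r)\le\ee^{C\tau_r}\sqrt{r!}&&(m\ge2),\\
\frac{\sqrt{r!}}{18r^2}&\le K^*(m,r)\le\ee^{C\tau_r}\sqrt{r!}&&(m\ge r+2),
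\end{align*}
where $\tau_r=r^{2/3}(\log r)^{1/3}$ and the upper bound uses preview of the
abstract input. Hence no Lyapunov function, interface or other refinement can
make the guarantees of \cite{Yu21} merely exponential in the chain length on
this class.

For a single input we have proved the upper bound only. Our construction passes
the oscillation back and forth between two directions, which a single chain does
not offer. For the planar Schr\"odinger equation, real solutions cannot decay as
fast as Meshkov's complex ones \cite{Logunov20}, so $K^*(1,r)$ may well be
smaller.

\end{document}
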